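\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\Oe{\mathcal{O}}
\def\M{\mathcal{M}}
\def\Cl{\underline{C}}
\def\Cu{\overline{C}}
\def\Vu{\overline{V}}

\begin{document}

\title{\bf Near-Linear and Polynomial Time Algorithms for Unit Commitment Problems with Convex Quadratic Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Price-based methods for power generation scheduling repeatedly solve the unit commitment problem of a single generator with ramping and minimum-up/-down time limits. With convex quadratic costs and $T$ periods, the known worst-case bound for this problem is $\Oe(T^3)$. Linear time is known for piecewise linear costs, where the output can be restricted to a finite grid. We solve the quadratic problem exactly in $\Oe(\rho\sigma T\log^2T)$ time, where $\rho$ is the number of periods needed to ramp across the output range and $\sigma$ is the number of steps in the start-up and shut-down cost profiles. The bound does not depend on the minimum-up/-down times, and it is $\Oe(T\log^2T)$ for a fixed generator. The algorithm also handles convex piecewise quadratic costs. It rests on an optimality condition: between adjacent grid points, the derivatives of the dispatch value functions are totally ordered, so that the dispatch costs form Monge matrices after sorting. For the multistage stochastic problem on a scenario tree, previously solved for piecewise linear costs, we give an exact algorithm for convex piecewise quadratic costs that is polynomial for all values of the generator parameters.
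\end{abstract}

\section{Introduction}

A unit commitment (UC) model determines when generators run and how much they produce. Its basic component is the problem of one generator facing given prices, called single-UC. A producer solves this problem to schedule its own unit. Lagrangian relaxation and column generation solve it for every unit at every iteration. The difficulty lies in the ramping limits, which couple the continuous outputs of consecutive periods.

Dynamic programming has long been the main exact approach. Fan, Guan, and Zhai \cite{FGZ} treated ramping with piecewise linear costs. Frangioni and Gentile \cite{FG} allowed convex costs and obtained $\Oe(T^3)$ time in the quadratic case. They first solve the economic dispatch problem on every possible online interval and then select the intervals. Guan, Pan, and Zhou \cite{GPZ} reduced the selection step to $\Oe(T^2)$ time, but the total remained $\Oe(T^3)$. For piecewise linear costs they showed that the output can be restricted to a grid $\mathcal Q_d$. This gives $\Oe(|\mathcal Q_d|(|\mathcal Q_d|L+\ell)T)$ time, where $L$ and $\ell$ are the minimum-up and minimum-down times, and hence linear time for a fixed generator. The argument does not cover quadratic costs, whose optimal outputs vary continuously with the prices. Later, Wuijts, van den Akker, and van den Broek \cite{WAB} merged the value functions of different start-up times and observed linear scaling in experiments. We know of no published worst-case bound below $\Oe(T^3)$ for quadratic costs.

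A parallel line of work concerns formulations. Convex hull descriptions of polynomial size appear in \cite{GPZ,KOW,BFGT}, and recent polyhedral results in \cite{TPL,EAWM}. For multistage stochastic single-UC on a scenario tree with $N$ nodes, strong inequalities are given in \cite{PG}, and the grid argument of \cite{GPZ} yields $\Oe(N)$ time for a fixed generator with piecewise linear costs. The method of \cite{FG} does not carry over to trees, because online intervals become online subtrees, of which there can be exponentially many.

This paper improves the algorithms, in the models of \cite{GPZ}. The costs are convex and piecewise quadratic with $K$ pieces, so that $K=1$ is the usual quadratic case. The results are as follows.
\begin{itemize}
\item[(1)] In Section \ref{sec:det}, we solve deterministic single-UC in $\Oe(K\rho(K+\sigma)T\log^2(KT))$ time. For a fixed generator this replaces $\Oe(T^3)$ by $\Oe(T\log^2T)$. We also note that known data structures already give $\Oe(KT^2\log(KT))$ for all $\rho$ and $\sigma$. The new point is to avoid computing the $\Theta(T^2)$ interval costs.
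\item[(2)] In Section \ref{sec:sto}, we solve stochastic single-UC in time polynomial in $N$ and $K$, with no restriction on the tree or the generator. For a fixed generator and a tree that branches at every stage, the time is $\Oe(N\log^3N)$.
\end{itemize}
As far as we know, (1) is the first subquadratic bound, and (2) the first polynomial bound, for the respective problem with ramping and quadratic costs. As in \cite{FG,GPZ}, time counts exact arithmetic operations and comparisons. Section \ref{sec:sto} also uses square roots.

\section{Deterministic Single-UC with Convex Piecewise Quadratic Cost Function}\label{sec:det}

There are $T\ge2$ periods. An online generator has output in $X=[\Cl,\Cu]$, where $\Cl<\Cu$. Its ramp rate is $V>0$ and its start-up/shut-down limit is $\Vu\in X$. It has been offline for $s_0\ge\ell$ periods before period $1$. Starting after $d$ offline periods costs $SU(d)$, and stopping after $d$ online periods costs $SD(d)$. Output $x$ in period $s$ costs $f_s(x)$, net of revenue. We choose online intervals $[t_1,k_1],\dots,[t_r,k_r]$ in $[1,T]$, with $r\ge0$ and $k_0=-s_0$, and outputs $x_s$, to solve
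\begin{equation}\label{model}
\begin{aligned}
\min\quad&\sum_{i=1}^r\Big(SU(t_i-k_{i-1}-1)+\sum_{s=t_i}^{k_i}f_s(x_s)\Big)+\sum_{i\ge1:\,k_i<T}SD(k_i-t_i+1)\\
\text{s.t.}\quad&t_i-k_{i-1}-1\ge\ell,\quad x_{t_i}\le\Vu,\\
&k_i-t_i+1\ge L,\quad x_{k_i}\le\Vu\qquad\text{if }k_i<T,\\
&x_s\in X\quad(t_i\le s\le k_i),\qquad |x_s-x_{s-1}|\le V\quad(t_i<s\le k_i),
\end{aligned}
\end{equation}
with the constraints imposed for $i=1,\dots,r$. This is the problem solved in \cite[Section 2.1]{GPZ}.

We assume that each $f_s$ is convex, not necessarily strictly. We also assume that there are breakpoints $\Cl=\xi_0<\dots<\xi_K=\Cu$ such that each $f_s$ is quadratic, meaning of degree at most two, on each $[\xi_{i-1},\xi_i]$. Let $\rho=\lceil(\Cu-\Cl)/V\rceil$, and let $SU$ and $SD$ be step functions with at most $\sigma$ steps each. For example, hot, warm, and cold starts with a constant shut-down cost give $\sigma=3$.

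Let $C(t,k)$ be the minimum of $\sum_{s=t}^kf_s(x_s)$ under the output constraints of \eqref{model} for the online interval $[t,k]$. It is convenient to remove the bounds $x_s\in X$. Extend each $f_s$ to a convex function on $\R$ by two affine pieces, decreasing to the left of $X$ and increasing to its right. Projecting all outputs onto $X$ preserves the other constraints and does not increase the cost. Thus dropping the bounds leaves $C(t,k)$ unchanged, and some optimal dispatch lies in $X$. We use this extension throughout the section, and we put $f_s=f_1$ for $s\notin[1,T]$.

Write $[z]_a^b$ for the projection of $z$ onto $[a,b]$, and define $(\M H)(y)=\min_{|y'-y|\le V}H(y')$. If $H$ is convex with minimizer $z$, then
\begin{equation}\label{proj}
(\M H)(y)=H\big([z]_{y-V}^{y+V}\big).
\end{equation}
A \emph{sweep} applies the update $H\leftarrow f_s+\M H$ for at most $T$ successive periods $s$, forward or backward. It starts from some $f_t$, from $f_t$ restricted to $(-\infty,\Vu]$, or from the function that is $0$ at one point and $+\infty$ elsewhere. This is the dispatch recursion of \cite{FG}. The following implementation is essentially that of Agarwal, Phillips, and Sadri \cite{APS} for Lipschitz regression.

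\begin{lemma}\label{lem:sweep}
Each update of a sweep takes $\Oe(K\log(KT))$ time. A value of the current function, or its least minimizer, can be found in $\Oe(\log(KT))$ time.
\end{lemma}
\begin{proof}
Keep the quadratic pieces of $H$ in a balanced search tree. Each tree node carries a pending transformation of its subtree, namely a translation of the argument followed by the addition of a quadratic. Such transformations have constant size and are closed under composition. Hence splits and joins take logarithmic time, and so do both queries, by convexity.

By \eqref{proj}, we obtain $\M H$ by splitting $H$ at its least minimizer, moving the two parts by $-V$ and $V$, and inserting a constant piece. Adding $f_s$ takes $\Oe(K)$ splits, transformations, and joins. The number of pieces stays $\Oe(KT)$.
\end{proof}

One sweep gives $C(t,k)$ for a fixed $t$ and all $k$, and one backward sweep gives $C(t,T)$ for all $t$. An optimal dispatch for an interval is recovered from the recorded minimizers by \eqref{proj}. In particular, $T$ sweeps and the selection step of \cite{GPZ} solve \eqref{model} in $\Oe(KT^2\log(KT))$ time.

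\subsection{An Optimality Condition}\label{sec:opt}

Fix a period $m$. For $k\ge m$, a \emph{trajectory} is a vector $u=(u_m,\dots,u_k)$ with $|u_s-u_{s-1}|\le V$ for $m<s\le k$. Its cost is $c(u)=\sum_{s=m+1}^kf_s(u_s)$. Let $D_k(x,y)$ be the least cost of a trajectory from $u_m=x$ to $u_k=y$. This function is convex and lower semicontinuous, and it is finite exactly when $|y-x|\le(k-m)V$. Define
\[
\Phi_k(x)=\min_yD_k(x,y),\qquad R_k(x)=\min_{y\le\Vu}D_k(x,y).
\]
The componentwise minimum and maximum of two trajectories are trajectories, and
\begin{equation}\label{lattice}
c(u\wedge v)+c(u\vee v)=c(u)+c(v).
\end{equation}
The trajectories attaining $\Phi_k(x)$ therefore form a compact set closed under $\wedge$, which has a least element $u^k(x)$. Its last entry $y_k(x)$ is the least minimizer of $D_k(x,\cdot)$.

We need a second way to recombine trajectories. It is a periodic relative of the exchange inequalities for L$^\natural$-convex functions \cite{Mur}.

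\begin{lemma}\label{lem:exch}
Let $u,v$ be trajectories with $0<v_m-u_m<V$. Put $E=[u_m,v_m]+V\Z$ and $h(z)=\int_0^z\mathbf 1_E$, and define
\[
\tilde u_s=u_s+h(v_s)-h(u_s),\qquad \tilde v_s=v_s-h(v_s)+h(u_s).
\]
Then $\tilde u$ and $\tilde v$ are trajectories starting at $v_m$ and $u_m$, respectively. Both $\tilde u_s$ and $\tilde v_s$ lie between $u_s$ and $v_s$, and $c(\tilde u)+c(\tilde v)\le c(u)+c(v)$.
\end{lemma}
\begin{proof}
Let $\delta=v_m-u_m$ and $\bar h(z)=z-h(z)$. The functions $h$ and $\bar h$ are nondecreasing. Over any interval of length $V$ they increase by $\delta$ and $V-\delta$, respectively. Since
\[
\tilde u_s=\bar h(u_s)+h(v_s),\qquad \tilde v_s=\bar h(v_s)+h(u_s),
\]
both vectors change by at most $V$ per period, and their entries lie between $u_s$ and $v_s$. Also $\tilde u_s+\tilde v_s=u_s+v_s$, so the convexity of $f_s$ gives the cost inequality term by term. The starting points follow from $h(v_m)-h(u_m)=\delta$.
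\end{proof}

For an integer $j$, let $S_j$ be the strip $\{(x,y):jV\le y-x\le(j+1)V\}$.

\begin{lemma}\label{lem:rect}
If $x\le x'$ and $y\le y'$, then
\begin{equation}\label{rect}
D_k(x,y)+D_k(x',y')\le D_k(x,y')+D_k(x',y).
\end{equation}
If all four arguments lie in one strip $S_j$ with $-(k-m)\le j<k-m$, then all four values are finite and equality holds.
\end{lemma}
\begin{proof}
For \eqref{rect}, apply \eqref{lattice} to trajectories attaining the right-hand side, if that side is finite.

In the second statement finiteness is clear, and we may assume $x<x'$ and $y<y'$. Then $x'+jV\le y<y'\le x+(j+1)V$. Hence $x'-x<V$, and the open interval $(y,y')$ misses $[x,x']+V\Z$. Apply Lemma \ref{lem:exch} to optimal trajectories $u$ from $x$ to $y$ and $v$ from $x'$ to $y'$. Since $h(y)=h(y')$, the trajectory $\tilde u$ goes from $x'$ to $y$ and $\tilde v$ goes from $x$ to $y'$. This gives the reverse inequality.
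\end{proof}

Now consider the grid
\[
\mathcal Q=\{\xi_0,\dots,\xi_K,\Vu,\Vu+V/2\}+V\Z,
\]
which is modeled on the set $\mathcal Q_d$ of \cite{GPZ}. A \emph{cell} is a closed interval between two consecutive grid points. Cells have length at most $V/2$, translation by $V$ maps cells to cells, and every $f_s$ is quadratic on every cell. The interval $X$ is a union of $\Oe(K\rho)$ cells.

Optimal outputs need not lie on the grid, but they move in a very restricted way inside cells. For the rest of this subsection, fix a cell $I=[p,q]$.

\begin{proposition}\label{prop:move}
For $m\le s\le k$, the map $x\mapsto u^k_s(x)$ on $I$ is either constant or of the form $jV+[x]_\alpha^\beta$ with $j\in\Z$ and $p\le\alpha<\beta\le q$. In particular, its range lies in one cell. If $y_k$ is injective on a subinterval of $I$, then $\Phi_k$ is quadratic on that subinterval.
\end{proposition}
\begin{proof}
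Take $x<x'$ in $I$, and let $u=u^k(x)$ and $v=u^k(x')$. By \eqref{lattice}, $u\wedge v$ is optimal from $x$, so $u\le v$. By Lemma \ref{lem:exch}, $\tilde u$ is optimal from $x'$ and $\tilde u\le v$, so $\tilde u=v$. Thus $h(v_s)-h(u_s)=v_s-u_s$, which means that
\begin{equation}\label{inside}
u_s=v_s\qquad\text{or}\qquad[u_s,v_s]\subseteq[x,x']+jV\ \text{ for some }j\in\Z.
\end{equation}

Suppose that the nondecreasing map $u^k_s$ is not constant on $I$. Applying \eqref{inside} to the pair $(p,q)$ gives $u^k_s(p)=\alpha+jV$ and $u^k_s(q)=\beta+jV$ with $p\le\alpha<\beta\le q$. For $p<x<q$, put $w=u^k_s(x)-jV\in[\alpha,\beta]$. If $w>\alpha$, then \eqref{inside} for the pair $(p,x)$ gives $w\le x$. If $w<\beta$, then \eqref{inside} for the pair $(x,q)$ gives $w\ge x$. Hence $w=[x]_\alpha^\beta$.

For the last statement, suppose that $u^k_s(x)=u^k_s(x')$. Swapping the entries after period $s$ keeps both trajectories optimal. Since both are least, these entries coincide, and $y_k(x)=y_k(x')$. So on a subinterval where $y_k$ is injective, every $u^k_s$ is injective. There $u^k_s(x)-x$ is constant and $u^k_s(x)$ stays in one cell, so every term of $\Phi_k(x)=\sum_sf_s(u^k_s(x))$ is quadratic.
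\end{proof}

Write $A\simeq B$ if $A$ and $B$ are finite on $I$ and differ there by a constant. For $A$ finite on $I$, call $\Delta(A)=A(q)-A(p)$ its \emph{key}. Call $A$ \emph{absent} if it equals $+\infty$ on the interior of $I$. For $g\in\mathcal Q$, the domain of $D_k(\cdot,g)$ is a closed interval with ends in $\mathcal Q$. So this function is either absent, or finite and continuous on $I$. The next proposition is the optimality condition behind the algorithm.

\begin{proposition}\label{prop:order}
Let $k\ge m$.
\begin{itemize}
\item[(a)] For each $g\in\mathcal Q$, the function $D_k(\cdot,g)$ is absent or satisfies $D_k(\cdot,g)\simeq\Phi_j$ for some $m\le j<k$. Every such $j$ occurs for some $g$.
\item[(b)] The function $R_k$ is absent or satisfies $R_k\simeq\Phi_j$ for some $m\le j\le k$.
\item[(c)] If $i,j\ge m$ and $\Delta(\Phi_i)\le\Delta(\Phi_j)$, then $\Phi_j-\Phi_i$ is nondecreasing on $I$. In particular, equal keys imply $\Phi_i\simeq\Phi_j$.
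\end{itemize}
\end{proposition}
\begin{proof}
Let $[p',q']$ be a cell containing $y_k(I)$, as given by Proposition \ref{prop:move}.

(a) For $k=m$, all the functions are absent. Assume the statement for $k$. By \eqref{proj},
\[
D_{k+1}(x,g)=f_{k+1}(g)+D_k\big(x,[y_k(x)]_{g-V}^{g+V}\big).
\]
The points $g\pm V$ are on the grid, so neither lies strictly between $p'$ and $q'$. Therefore, on all of $I$,
\[
D_{k+1}(\cdot,g)-f_{k+1}(g)=
\begin{cases}
D_k(\cdot,g+V)&\text{if }g+V\le p',\\
D_k(\cdot,g-V)&\text{if }g-V\ge q',\\
\Phi_k&\text{otherwise.}
\end{cases}
\]
Every grid point occurs as $g+V$ in the first case or as $g-V$ in the second. The third case occurs for $g=p'$. This proves the statement for $k+1$.

(b) By convexity, $R_k(x)=D_k(x,\min\{y_k(x),\Vu\})$. Since $\Vu\in\mathcal Q$, either $q'\le\Vu$ or $p'\ge\Vu$. Accordingly, $R_k$ equals $\Phi_k$ or $D_k(\cdot,\Vu)$ on $I$, and (a) applies.

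(c) Choose $k>\max\{i,j\}$. By (a), $\Phi_i\simeq D_k(\cdot,g)$ and $\Phi_j\simeq D_k(\cdot,g')$ for some grid points $g,g'$. By \eqref{rect}, the difference of these functions is monotone on $I$. The keys determine its direction.
\end{proof}

The last structural fact is that each $\Phi_k$ consists of parts of earlier functions and at most one new piece.

\begin{proposition}\label{prop:splice}
Let $n=k-m\ge1$, and let $J=[p',q']$ be a cell containing $y_k(I)$.
\begin{itemize}
\item[(a)] If $J\ne I+jV$ for all $j\in\Z$, then $\Phi_k\simeq D_k(\cdot,p')$.
\item[(b)] Suppose that $J=I+jV$. Then $|j|\le n$, and for $x,z\in I$ the following identities hold with finite terms:
\begin{align}
D_k(x,z+jV)&=D_k(x,q')+D_k(p,z+jV)-D_k(p,q')&&\text{if }x\le z,\ j<n,\label{up}\\
D_k(x,z+jV)&=D_k(x,p')+D_k(q,z+jV)-D_k(q,p')&&\text{if }x\ge z,\ j>-n.\label{down}
\end{align}
Put $\alpha=y_k(p)-jV$ and $\beta=y_k(q)-jV$. If $p<\alpha$, then $\Phi_k-D_k(\cdot,q')$ is constant on $[p,\alpha]$. If $\beta<q$, then $\Phi_k-D_k(\cdot,p')$ is constant on $[\beta,q]$. On $[\alpha,\beta]$, the function $\Phi_k(x)$ equals $D_k(x,x+jV)$ and is quadratic.
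\end{itemize}
\end{proposition}
\begin{proof}
(a) By Proposition \ref{prop:move}, $y_k$ has a constant value $y$ on $I$. The cell $J$ lies between $I+jV$ and $I+(j+1)V$ for some $j$, so $I\times J\subseteq S_j$. For $p<x<q$, the point $(x,y)$ is interior to $S_j$ and $D_k(x,y)$ is finite. Hence $-n\le j<n$. Lemma \ref{lem:rect} now gives $D_k(x,y)-D_k(x,p')=D_k(p,y)-D_k(p,p')$ on $I$.

(b) We have $|y_k(x)-x|\le nV$ and $|y_k(x)-x-jV|\le V/2$, so $|j|\le n$. The four arguments in \eqref{up} lie in $S_j$, and those in \eqref{down} lie in $S_{j-1}$. Both identities thus follow from Lemma \ref{lem:rect}.

By Proposition \ref{prop:move}, $y_k(x)=jV+[x]_\alpha^\beta$ on $I$, also when $\alpha=\beta$. If $p<\alpha$, then $jV<y_k(p)-p\le nV$, so \eqref{up} applies with $z=\alpha$. If $\beta<q$, then likewise $j>-n$, and \eqref{down} applies with $z=\beta$. On $[\alpha,\beta]$ we have $y_k(x)=x+jV$, which is injective, so $\Phi_k$ is quadratic there.
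\end{proof}

\subsection{An $\Oe(T\log^2T)$ Time Dynamic Programming Algorithm}

We first store the value functions, then use them to search many online intervals at once, and finally evaluate the Bellman equations.

\subsubsection*{The Value Functions}

A convex piecewise quadratic function on a cell is stored in a balanced search tree. The leaves hold the pieces. The internal nodes hold the breakpoints with the right derivatives there, and every node may carry a pending additive constant. With path copying \cite{DSST}, we can restrict to a subinterval, concatenate, or add a constant in logarithmic time while keeping the input trees intact.

\begin{lemma}\label{lem:build}
Given $m$, a cell $I=[p,q]\subseteq X$, and $1\le n\le T$, we can build trees on $I$ for all nonabsent functions among $R_m,\dots,R_{m+n}$, and find their keys, in $\Oe(nK\log(KT))$ time. Each tree has $\Oe(n)$ pieces.
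\end{lemma}
\begin{proof}
Run the sweeps starting from the points $p$ and $q$ side by side. At step $k$ they hold $D_k(p,\cdot)$ and $D_k(q,\cdot)$. They supply $y_k(p)$, $y_k(q)$, and the values at $p$ and $q$ of $\Phi_k$, $R_k$, and any $D_k(\cdot,g)$. These values tell us whether a function is absent and, if it is not, what its key is.

Maintain a dictionary of the trees of $\Phi_m=0,\Phi_{m+1},\dots,\Phi_{k-1}$, ordered by key. By Proposition \ref{prop:order}(a) and (c), we obtain a tree for any nonabsent $D_k(\cdot,g)$ with $g\in\mathcal Q$ by looking up its key and adding the constant that gives the correct value at $p$.

To build $\Phi_k$, find a cell containing $[y_k(p),y_k(q)]$ by binary search among the $\Oe(Kn)$ cells within reach, and apply Proposition \ref{prop:splice}. Case (a) needs one lookup. In case (b), the outer parts need at most two lookups and restrictions, and their constants are fixed by $\Phi_k(p)$ and $\Phi_k(q)$. Parts of length zero are omitted. If $\alpha<\beta$, we interpolate the middle quadratic from three values, computed from \eqref{up} or \eqref{down} with $z=x$. At least one of the two identities applies, because $k>m$.

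Concatenate the parts and insert $\Phi_k$ in the dictionary. By Proposition \ref{prop:order}(b) and (c), one more lookup gives $R_k$. Each step creates at most two new breakpoints, so every tree has at most $2n+1$ pieces. Besides the two sweep updates, a step takes $\Oe(\log(KT))$ time.
\end{proof}

\subsubsection*{The Transition Costs}

For $t\le m$, let $P_t(x)$ be the minimum of $\sum_{s=t}^{m-1}f_s(x_s)$ subject to the ramping limits, $x_t\le\Vu$, and $x_m=x$. These are the functions $R_k$ of the instance with time reversed, so Proposition \ref{prop:order} and Lemma \ref{lem:build} apply to them. For $t\le m<k<T$,
\begin{equation}\label{split}
C(t,k)=\min_{x\in X}\{P_t(x)+f_m(x)+R_k(x)\}.
\end{equation}

Let $\mathcal I$ consist of the cells in $X$ and the singletons $\{g\}$ with $g\in\mathcal Q\cap X$. Then $|\mathcal I|=\Oe(K\rho)$. On a singleton all keys are zero, and two sweeps give all values $P_t(g)$ and $R_k(g)$. For $I\in\mathcal I$, call $t$ (respectively $k$) \emph{active} if $P_t$ (respectively $R_k$) is finite on $I$. For active $t$ and $k$, let $C_I(t,k)$ be the minimum in \eqref{split} restricted to $x\in I$. A minimizer in \eqref{split} is either a grid point or interior to a cell, and in the latter case neither function is absent on that cell. Hence
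\begin{equation}\label{cover}
C(t,k)=\min\{C_I(t,k):I\in\mathcal I,\ t\text{ and }k\text{ active for }I\}.
\end{equation}

\begin{proposition}\label{prop:monge}
Fix $m$ and $I\in\mathcal I$. Order the active rows $t$ by $\Delta(P_t)$ and the active columns $k$ by $\Delta(R_k)$. Then $C_I$ is a Monge matrix: if $t$ precedes $t'$ and $k$ precedes $k'$ in these orders, then
\[
C_I(t,k)+C_I(t',k')\le C_I(t,k')+C_I(t',k).
\]
Given the trees of Lemma \ref{lem:build}, any entry can be computed in $\Oe(\log T)$ time.
\end{proposition}
\begin{proof}
Both claims are immediate for a singleton. On a cell, $P_{t'}-P_t$ and $R_{k'}-R_k$ are nondecreasing by Proposition \ref{prop:order}(b) and (c). Let $x$ attain $C_I(t,k')$ and $x'$ attain $C_I(t',k)$. Use $\min\{x,x'\}$ for the pair $(t,k)$ and $\max\{x,x'\}$ for $(t',k')$. The resulting sum, minus the right-hand side, equals
\[
(P_{t'}-P_t)(x)-(P_{t'}-P_t)(x')\ \text{ if }x\le x',\qquad
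(R_{k'}-R_k)(x')-(R_{k'}-R_k)(x)\ \text{ if }x>x'.
\]
Both expressions are nonpositive.

To compute an entry, let $A=P_t+f_m$ and $B=R_k$, and let $x^*$ be the least minimizer of $A+B$ on $I$. Since $f_m$ is a single quadratic on $I$, the tree of $P_t$ serves for $A$. Descend both trees together. Let $a$ and $b$ be the breakpoints at the current nodes, and assume $a\le b$ by symmetry. With primes denoting right derivatives, convexity gives
\[
A'(a)+B'(b)\ge0\ \Longrightarrow\ x^*\le b,\qquad A'(a)+B'(b)<0\ \Longrightarrow\ x^*>a.
\]
Either way we go down one level in one tree. Once one tree reaches a leaf, that piece and its interval let us compare any breakpoint of the other tree with $x^*$ in constant time. After $\Oe(\log T)$ steps, it remains to minimize one quadratic over the intersection of two leaf intervals.
\end{proof}

\subsubsection*{The Bellman Equations}

We use the two value functions of \cite{GPZ}, written forward in time. Let $U(t)$ be the least cost up to and including a start-up in period $t$. For $k<T$, let $W(k)$ be the least cost up to and including a shut-down after period $k$. Put $\widehat{SD}(d)=SD(d)$ for $d\ge L$ and $\widehat{SD}(d)=+\infty$ otherwise. Then
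\begin{align}
U(t)&=\min\Big\{SU(s_0+t-1),\ \min_{1\le k\le t-\ell-1}\{W(k)+SU(t-k-1)\}\Big\},\label{bellU}\\
W(k)&=\min_{1\le t\le k}\big\{U(t)+C(t,k)+\widehat{SD}(k-t+1)\big\}.\label{bellW}
\end{align}
The optimal value of \eqref{model} is the least of $0$, $\min_{k<T}W(k)$, and $\min_t\{U(t)+C(t,T)\}$.

We evaluate these equations by the usual halving scheme for one-dimensional dynamic programs (see, e.g., \cite{KPS}). We combine it with the SMAWK algorithm \cite{SMAWK}, which finds all column minima of an $r\times r'$ Monge matrix with $\Oe(r+r')$ entry evaluations and other operations.

\begin{theorem}\label{thm:det}
The deterministic single-UC problem \eqref{model} can be solved exactly in
\[
\Oe\big(K\rho(K+\sigma)\,T\log^2(KT)\big)
\]
time, for all $L$ and $\ell$. For convex quadratic costs the time is $\Oe(\rho\sigma T\log^2T)$.
\end{theorem}
\begin{proof}
Round the horizon up to a power of two, and ignore all rows $t>T$ and columns $k\ge T$. Set every $W(k)$ to $+\infty$. Starting from the whole horizon, process a range $[a,b]$ of periods as follows.

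If $a=b$, compute $U(a)$ from \eqref{bellU} and include the term $t=a$ in $W(a)$. Otherwise let $[a,m]$ and $[m+1,b]$ be the two halves. Process the first half. Next, for every $k\in[m+1,b]$, include in $W(k)$ all terms of \eqref{bellW} with $t\in[a,m]$. Then process the second half.

Each pair $t<k$ is handled in the range that separates $t$ from $k$. This happens after $U(t)$ is computed and before the range $[k,k]$ is reached. By induction, $U(a)$ and $W(a)$ are correct once $[a,a]$ has been processed.

The middle step is carried out in three stages.
\begin{itemize}
\item[1)] For each $I\in\mathcal I$, construct the functions $P_t$ for $t\in[a,m]$ and $R_k$ for $k\in[m+1,b]$.
\item[2)] Split the square $[a,m]\times[m+1,b]$ recursively into four equal squares until $\widehat{SD}(k-t+1)$ is constant on each. Discard the squares on which it is infinite.
\item[3)] For each remaining square and each $I\in\mathcal I$, sort the active rows and columns by key. By Proposition \ref{prop:monge}, the matrix $U(t)+C_I(t,k)+\widehat{SD}(k-t+1)$ is then Monge, since finite row offsets preserve this property. Find its column minima by SMAWK and use them to update $W$.
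\end{itemize}
By \eqref{cover}, these stages perform exactly the required update.

The ranges have total length $\Oe(T\log T)$. By Lemmas \ref{lem:sweep} and \ref{lem:build}, stage 1 takes $\Oe(|\mathcal I|KT\log^2(KT))$ time over the whole run.

There are at most $\sigma$ values $d$ with $\widehat{SD}(d)\ne\widehat{SD}(d+1)$. A square is split only if it meets the diagonal $k-t+1=d$ for one of them. All squares of side $r$ belong to one tiling of the $(t,k)$ array, and a diagonal meets $\Oe(T/r)$ of its tiles. Counting also the $\Oe(T/r)$ initial squares of that side, the run creates $\Oe(\sigma T/r)$ squares of side $r$. Each costs $\Oe(|\mathcal I|r\log T)$. Summing over the $\Oe(\log T)$ possible sides, stages 2 and 3 take $\Oe(|\mathcal I|\sigma T\log^2T)$ time.

Equation \eqref{bellU} needs at most $\sigma$ range-minimum queries on the finished values of $W$, each taking $\Oe(\log T)$ time in a binary tree. Each $C(a,a)$ takes $\Oe(K)$ time, and one sweep gives all $C(t,T)$. Finally, we trace back the minimizing indices and run one sweep on each selected interval to recover the outputs. The theorem follows from $|\mathcal I|=\Oe(K\rho)$.
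\end{proof}

\begin{remark}
For piecewise linear costs with constant start-up and shut-down costs, the bound of \cite{GPZ} is $\Oe((K^2\rho^2L+K\rho\ell)T)$. Theorem \ref{thm:det} gives $\Oe(K^2\rho T\log^2(KT))$. So even in that case the factor $\rho L$ is replaced by a squared logarithm.
\end{remark}

\section{Stochastic Single-UC with Convex Piecewise Quadratic Cost Function}\label{sec:sto}

We now take the scenario tree model of \cite[Section 4]{GPZ}. The tree has $N\ge2$ nodes and $T$ stages. Node $n$ has probability $p_n$, set of children $\mathcal C(n)$, and $N_n$ descendants including itself. Its cost $f_n$ is continuous and convex on $X$ with at most $K$ quadratic pieces, and the breakpoints may now depend on $n$.

We choose a status and an output at each node so that every root-to-leaf path satisfies the constraints of \eqref{model}. An online node costs $p_nf_n(x_n)$. A node costs a further $p_n\overline U$ if the generator starts there, and $p_n\underline U$ if it is offline with an online parent. The total cost is minimized. We may assume $L,\ell\le T$. Put
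\[
\kappa=1+\lceil(\Vu-\Cl)/V\rceil,\qquad\mu=\min\{\kappa,N^3\}.
\]
Under the common assumption $\Vu\le\Cl+V$ (see \cite{EAWM}), we have $\mu\le2$. We do not need this assumption.

In this section all functions are defined on $X$, and $\M$ minimizes over $X\cap[x-V,x+V]$. Let $\iota(x)$ be $0$ for $x\le\Vu$ and $+\infty$ otherwise. For $0\le d<L$, let $F_{n,d}(x)$ be the optimal cost of the subtree of $n$ when the generator is online at $n$ with output $x$ and must stay online for $d$ more stages. For $0\le d<\ell$, define $O_{n,d}$ in the same way for an offline generator. Neither value includes a switching cost at $n$. Then
\begin{equation}\label{tree}
\begin{aligned}
F_{n,0}&=p_nf_n+\sum_{w\in\mathcal C(n)}G_w,&
F_{n,d}&=p_nf_n+\sum_{w\in\mathcal C(n)}\M F_{w,d-1}\quad(d\ge1),\\
O_{n,0}&=\sum_{w\in\mathcal C(n)}Z_w,&
O_{n,d}&=\sum_{w\in\mathcal C(n)}O_{w,d-1}\quad(d\ge1),\\
G_n&=\min\{\M F_{n,0},\,c_n+\iota\},\qquad&
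Z_n&=\min\Big\{O_{n,0},\,p_n\overline U+\min_{x\le\Vu}F_{n,L-1}(x)\Big\},
\end{aligned}
\end{equation}
where $c_n=p_n\underline U+O_{n,\ell-1}$. The optimal value is $Z_n$ at the root.

The functions in \eqref{tree} need be neither convex nor continuous. Taking a minimum with a constant can double the number of convex pieces, so a direct count is exponential in $T$. Piece counts are also the central issue for other dynamic programs on trees \cite{KPR,BFGK,DK}, whose models have no ramping limits.

\subsection{An Optimality Condition}

Treat the numbers $c_n$ as given. Both addition and $\M$ distribute over minima and preserve convexity and lower semicontinuity. Expanding \eqref{tree} therefore expresses each function as the minimum of finitely many lower semicontinuous convex functions, which we call its \emph{branches}. The branches of $G_n$ are indexed by the set $S$ of nodes reached without a shut-down. This set is either empty, with branch $c_n+\iota$, or a connected subtree rooted at $n$.

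Let $b(F)$ be the least integer such that $X$ can be partitioned into $b(F)+1$ intervals, on each of which $F$ equals one branch. Intervals may be open, closed, half-open, or single points. Clearly $b(F+F')\le b(F)+b(F')$.

\begin{lemma}\label{lem:mono}
Let $F:X\to\R\cup\{+\infty\}$ be lower semicontinuous, and let $\eta_F(x)$ be its least minimizer on $X\cap[x-V,x+V]$. Then $\eta_F$ is nondecreasing. If $F$ is given by branches, then $b(\M F)\le b(F)$.
\end{lemma}
\begin{proof}
Suppose that $x<x'$ and $\eta_F(x')<\eta_F(x)$. Then both minimizers lie in both windows, so they have the same value. This contradicts the choice of $\eta_F(x)$ as the least one.

If $F$ equals a branch $A$ on an interval $Y$, then on the interval $\eta_F^{-1}(Y)$ we have $\M F(x)=A(\eta_F(x))\ge\M A(x)\ge\M F(x)$. So $\M F$ equals the branch $\M A$ there.
\end{proof}

The next proposition shows that few branches are needed. Its second bound uses a balanced splitting of the tree, in the spirit of Brent's restructuring of formulas \cite{Bre}.

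\begin{proposition}\label{prop:branches}
For every node $n$, we have $b(G_n)\le5\kappa N_n$ and $b(G_n)\le3N_n^4$. Consequently, $b(F_{n,d})\le5\mu N_n$ for all $d$.
\end{proposition}
\begin{proof}
The set $\{\M F_{n,0}\le c_n\}$ is the intersection of $X$ with $\{F_{n,0}\le c_n\}+[-V,V]$. Every component of the latter set has length at least $2V$. So at most $2+(\Vu-\Cl)/(2V)\le2\kappa$ components meet $[\Cl,\Vu]$. Cutting at their ends and at $\Vu$, and using Lemma \ref{lem:mono}, we get $b(G_n)\le5\kappa+\sum_{w\in\mathcal C(n)}b(G_w)$. The first bound follows.

We prove the second bound by induction on $a=N_n$. In the induction we allow arbitrary constants $c_w$, and arbitrary lower semicontinuous convex node costs with values in $\R\cup\{+\infty\}$ in place of $p_wf_w$. We use the following fact.
\begin{itemize}
\item[$(*)$] If $A$ is convex and $c\in\R$, then $X$ splits into at most four intervals, on each of which $\min\{A,c+\iota\}$ equals $A$ throughout or $c+\iota$ throughout.
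\end{itemize}
Indeed, $\{A\le c\}$ is an interval, and we cut at its ends and at $\Vu$. This settles $a=1$.

Let $a\ge2$. Choose a deepest descendant $v$ of $n$ with $N_v>a/2$, and let $n=w_1,\dots,w_r=v$ be the path to it. Let $G^-$ be the minimum of the branches with $v\notin S$, and $G^+$ the minimum of those with $v\in S$.

If $v=n$, then $G^-$ has one branch. Otherwise $G^-$ is the function $G_n$ of the tree obtained by deleting the subtree of $v$ and adding $c_v+\iota$ to the cost of its parent. In both cases $b(G^-)\le3(a/2)^4$.

Let $e_h$ be the cost of $w_h$ plus the sum of $G_w$ over the children $w$ of $w_h$ that are off the path. Then
\[
G^+=\M\big(e_1+\M(e_2+\dots+\M e_r)\big).
\]
The subtrees of these children are disjoint, and each has at most $a/2$ nodes. By Lemma \ref{lem:mono} and induction, $b(G^+)\le3a(a/2)^3$. Hence $X$ splits into at most $1+9a^4/16$ intervals $J$, on each of which $G^-$ equals one branch $S^-$ and $G^+$ equals one branch $S^+$.

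We claim that each such $J$ splits into at most four intervals, on each of which one of these two branches equals $G_n$. Let $w_i$ be the first node of the path outside $S^-$. For a function $B$, define
\[
\Pi B=\M\big(e_1+\M(e_2+\dots+\M(e_{i-1}+B))\big),
\]
with $\Pi B=B$ if $i=1$. Let $A$ be the branch of $G_{w_i}$ given by the part of $S^+$ in the subtree of $w_i$.

The function $\Pi(c_{w_i}+\iota)$ is the minimum of the branches that contain $w_1,\dots,w_{i-1}$ but not $w_i$. These include $S^-$, and none contains $v$. So $\Pi(c_{w_i}+\iota)=G^-$ on $J$. Likewise, $\Pi A$ is the minimum of the branches that agree with $S^+$ on the subtree of $w_i$. These include $S^+$, and all contain $v$. So $\Pi A=G^+$ on $J$. Thus $G_n=\Pi B$ on $J$, where $B=\min\{A,c_{w_i}+\iota\}$.

Take least minimizers successively in the definition of $\Pi B(x)$, and let $\eta(x)$ be the point at which $B$ is evaluated. By Lemma \ref{lem:mono}, $\eta$ is nondecreasing. Let $x\in J$. If $B=A$ at $\eta(x)$, then $\Pi A(x)\le\Pi B(x)$, so the branch $S^+$ attains $G_n(x)$. If $B=c_{w_i}+\iota$ at $\eta(x)$, then $S^-$ does. The preimages under $\eta$ of the intervals in $(*)$ now prove the claim. Therefore
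\[
b(G_n)\le4(1+9a^4/16)-1\le3a^4.
\]

Finally, $F_{n,d}$ is formed by sums and $\M$ from convex functions and from functions $G_w$ whose subtrees are disjoint. The last statement follows from the two bounds and Lemma \ref{lem:mono}.
\end{proof}

\subsection{A Polynomial Time Dynamic Programming Algorithm}

The functions $F_{n,d}$, $\M F_{n,d}$, and $G_n$ of \eqref{tree} are finite on $X$, since the generator can always stay online at constant output. For such a function $F$, let $\pi(F)$ be the least integer such that $X$ can be partitioned into $\pi(F)+1$ intervals on each of which $F$ is quadratic.

\begin{lemma}\label{lem:pieces}
Each of $\pi(F_{n,d})$, $\pi(\M F_{n,d})$, and $\pi(G_n)$ is $\Oe((K+\mu T)N_n)$.
\end{lemma}
\begin{proof}
Let $F=F_{n,d}$ equal a branch $A$ on an interval $Y$, and let $z$ be the least minimizer of $A$ on $X$. If $\eta_F(x)\in Y$, then $\eta_F(x)$ is also the least minimizer of $A$ on the window, because $A\ge F$. Hence $\eta_F(x)=[z]_{x-V}^{x+V}$. So $X$ splits into at most $3(b(F)+1)$ intervals on which $\eta_F$ is a constant or a translation. Refine this partition by the preimages of the quadratic pieces of $F$, which are intervals by Lemma \ref{lem:mono}. Since $\M F=F\circ\eta_F$, we obtain
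\[
\pi(\M F)\le\pi(F)+3b(F)+2.
\]

The set $\{\M F_{n,0}\le c_n\}$ is a union of at most $b(F_{n,0})+1$ intervals. Therefore
\[
\pi(G_n)\le\pi(\M F_{n,0})+2b(F_{n,0})+3.
\]
Also $\pi$ is subadditive under sums. Unrolling \eqref{tree} and using Proposition \ref{prop:branches}, each descendant $w$ of $n$ contributes $\Oe(K+\mu N_w)$. The sizes $N_w$ of the descendants in any one stage sum to at most $N_n$, which gives the bound.
\end{proof}

\begin{theorem}\label{thm:sto}
The stochastic single-UC problem with convex piecewise quadratic costs can be solved exactly in
\[
\Oe\big(LTN(K+\mu T)\log(KN)\big)
\]
time. Since $L\le T\le N$ and $\mu\le N^3$, this is polynomial in $N$ and $K$ for all generator parameters.
\end{theorem}
\begin{proof}
Evaluate \eqref{tree} from the leaves to the root. Store a function $F$ as a sorted list of points including the ends of $X$, with its values at these points and its quadratics between them. After each operation, delete every interior point at which the two adjacent quadratics are identical and match the stored value. The list then has size $\Oe(\pi(F)+1)$.

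Each operation on lists of total size $Q$ takes $\Oe(Q\log Q)$ time. For a sum, sort all points and scan them with running sums of the coefficients. For the minimum of two functions, merge the lists and solve one quadratic equation per interval.

For $\M F$, first add the stationary points of the pieces to the list, so that $F$ is monotone between listed points. By lower semicontinuity, $\M F(x)$ is the least of three terms: $F(x-V)$, $F(x+V)$, and the minimum of $F(z)$ over listed points $z$ with $|z-x|\le V$. Arguments outside $X$ are ignored. The third term is a step function with $\Oe(Q)$ steps, which a scan with a priority queue computes. Two minimum operations then give $\M F$.

There are $\Oe(L)$ functions per node, and $\sum_nN_n\le TN$. By Lemma \ref{lem:pieces}, the lists have total size $\Oe(LTN(K+\mu T))$, and each is used $\Oe(1)$ times. The numbers $O_{n,d}$ take $\Oe(\ell N)$ further time. One pass from the root, choosing the minimizing alternative and output at each node, recovers an optimal solution within the same bound.
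\end{proof}

\begin{remark}
If every node before the last stage has at least two children, then $T\le\log_2(N+1)$. For fixed $K$, $L$, and $\kappa$, Theorem \ref{thm:sto} then gives $\Oe(N\log^3N)$ time.
\end{remark}

\section{Conclusion}

Quadratic costs do not have to be approximated to solve single-UC quickly. For a fixed generator, the deterministic problem takes $\Oe(T\log^2T)$ time instead of $\Oe(T^3)$, which is within a squared logarithm of the input size. The stochastic problem is solvable in polynomial time on every scenario tree.

Like the linear bound of \cite{GPZ} for piecewise linear costs, our near-linear bound grows with $\rho$ and uses a single ramp rate that is constant in time. We leave open whether subquadratic time is possible uniformly in $\rho$, or for time-varying ramp rates.

\end{document}
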